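# Optimal matrices for compressed correlation estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressed correlation estimator multiplies two blocks of $N$ samples by the same random matrix with $M=N/\alpha$ rows and takes the inner product of the results. We ask for the smallest asymptotic variance that an unbiased matrix can achieve for stationary Gaussian signals. A water-filling allocation in frequency is always within a factor two of the optimum, and this factor is sharp. For an autocorrelation at one nonzero lag, compression by two costs nothing, and we find the exact optimum for white noise and for large lags. For unit white noise and $\alpha\ge\pi$ it is $4\alpha/\pi^2$, against $\alpha$ for $M$ consecutive samples. For a general set of lags, the optimum is not computable. At every fixed rational rate $\alpha>1$, and for a single moving-average signal, no algorithm approximates the least loss in variance within a certain absolute factor larger than one.

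## I. Motivation and overview

Two sensors that estimate the correlation of their signals can save transmissions by exchanging a few random linear combinations of their samples. Zebadua, Amblard, Moisan and Michel [1] computed the variance of this estimator at a fixed compression rate, for matrices with i.i.d. entries and for random subsampling. They observed a weak influence of the law of the entries, and no advantage over consecutive samples when the signals are white. This suggests a design question: *how small can the variance be when the matrix is arbitrary?*

### A. Constraints

We keep the unquantized estimator of [1]. One matrix serves both sensors and all lags. It is drawn independently of the samples, and it preserves inner products on average. Its law is otherwise free, and may depend on the spectra and on the lags of interest. The optimum is thus a lower bound for every matrix of this kind, whether or not its designer knows the spectra.

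### B. Earlier solutions

Particular families of matrices are analyzed in [1]–[3], and data-dependent preconditioning in [4]. Compressive covariance sensing [5] asks when a covariance remains identifiable. Optimal embeddings for least squares and low-rank approximation are found in [6].

The closest positive result is the optimal unbiased low-rank approximation of a matrix in Frobenius norm, due to Benzing et al. [7] and simplified in [8]; see also [9]. Our Lemma 1 is an asymptotic version of their lower bound, and the equality case of Theorem 1 is essentially their theorem for Toeplitz matrices. In general, however, the variance of a correlation estimator is not a norm of that form. It also contains a term that rewards the aliasing of some frequencies, and this term is our subject. Halving the number of products in an inner product or an autocorrelation is an old idea [10], [11], related to the lossless case of Theorem 2.

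The negative result rests on the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [12], in its version with a constant number of questions [13], [14]. The link between nonlocal games and traces of products of positive semidefinite matrices is known [15]. The same theorem was recently used to show that capacities of Gaussian networks are uncomputable [16]. There the game is encoded in a network with many users. Here we have one scalar signal, and the game is encoded in the lags.

### C. Overview

Let $V^*$ be the optimal asymptotic variance. We obtain three results.

- An explicit water-filling value $\mathcal W$ satisfies $\mathcal W/2\le V^*\le\mathcal W$, and both bounds are attained (Theorem 1).
- For an autocorrelation at one nonzero lag, pairs of mirror frequencies can share their measurements without interference. This gives exact optima (Theorem 2).
- The factor two of Theorem 1 cannot be brought arbitrarily close to one by any formula or algorithm that can be evaluated (Theorem 3).

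### D. Organization

Section II defines the optimum, gives the positive results and illustrates them on the AR(1) process. Section III states the negative result, and Section IV concludes. All proofs are collected in Section V.

## II. Estimation with the best matrix

### A. Estimators

Let $x,y$ be real, zero-mean, jointly stationary Gaussian processes with continuous spectra $S_x,S_y,S_{xy}$. Frequencies lie on the circle $\mathbb R/\mathbb Z$, and $\mathrm E[x_ty_{t+k}]=\int S_{xy}(\nu)e^{2\pi ik\nu}d\nu$. Fix a rate $\alpha>1$ and a finite set $\mathcal T$ of integer lags. We write $\operatorname{avg}$ for the uniform average over $\tau\in\mathcal T$, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

Put $\mathbf x=(x_0,\dots,x_{N-1})^\top$ and $\mathbf y_\tau=(y_\tau,\dots,y_{\tau+N-1})^\top$. The usual and the compressed estimators are
$$c_N(\tau)=N^{-1}\mathbf x^\top\mathbf y_\tau,\qquad C_N(\tau)=(\Phi\mathbf x)^\top(\Phi\mathbf y_\tau),$$
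where $\Phi$ is a real random matrix with $M=\lfloor N/\alpha\rfloor$ rows, independent of the signals. We call $\Phi$ *admissible* if $A=N\Phi^\top\Phi$ satisfies
$$\mathrm E A=I,\qquad \mathrm E\|A\|^2<\infty .$$
The unbiased random matrices of [1] are all admissible. The loss in variance is
$$\delta_N(\Phi)=N\operatorname{avg}\big(\operatorname{Var}C_N(\tau)-\operatorname{Var}c_N(\tau)\big).$$
Let $\delta_N^*$ be its infimum over admissible matrices. We show in Section V-A that
$$\delta^*:=\lim_N\delta_N^*=\inf_N\delta_N^* \tag{1}$$
exists. With $v=\lim N\operatorname{avg}\operatorname{Var}c_N(\tau)$, the optimal asymptotic variance is $V^*=v+\delta^*$.

### B. Statistics of the estimators

Let $\chi_\tau(\nu)=S_{xy}(\nu)e^{2\pi i\tau\nu}$. The signals enter the variance through the nonnegative kernel
$$W(\nu,\nu')=\tfrac12\big(S_x(\nu)S_y(\nu')+S_x(\nu')S_y(\nu)\big)+\operatorname{avg}\operatorname{Re}\big(\chi_\tau(\nu)\chi_\tau(\nu')\big).$$
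It is the price of aliasing $\nu$ with $\nu'$. We put $g(\nu)=W(\nu,\nu)^{1/2}$, so that $v=\int g^2$. When $x=y$ has spectrum $S$,
$$W(\nu,\nu')=S(\nu)S(\nu')h(\nu+\nu'),\qquad h(\nu)=1+\operatorname{avg}\cos2\pi\tau\nu. \tag{2}$$

### C. Asymptotic behavior at a fixed rate

Suppose that we keep a fraction $p(\nu)$ of the dimensions near each frequency. This leads to the quantity
$$\mathcal W_\beta(g)=\inf\Big\{\int \frac{g^2}{p}\ :\ 0\le p\le1,\ \int p\le\frac1\beta\Big\},\qquad 0/0=0 .$$
If $\{g>0\}$ has measure at most $1/\beta$, the infimum is $\int g^2$ and we set $\mu=0$. Otherwise it is attained at $p=\min(1,g/\mu)$, where the water level $\mu$ is fixed by $\int p=1/\beta$. In particular,
$$\mathcal W_\beta(g)=\beta\Big(\int g\Big)^2\quad\text{if}\quad\beta\int g\ge\max g. \tag{3}$$

**Theorem 1.** *For all spectra, lags and rates,*
$$\tfrac12\,\mathcal W_\alpha(g)\le V^*\le\mathcal W_\alpha(g).$$
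*The upper bound is an equality if each $\chi_\tau$ is a real constant multiple of $\sqrt{S_xS_y}$.*

The equality case covers independent signals and the estimation of a power. It also covers the peak of a cross-correlation when the delay is an integer and the coherence does not depend on frequency. The choice $p=1/\alpha$ gives $\alpha v$, the variance of the estimator $c_M$ based on $M$ consecutive samples. Hence water-filling never does worse than $c_M$.

### D. The case of one nonzero lag

Let $x=y$ and $\mathcal T=\{\tau\}$ with $\tau\ge1$, so that $g=\sqrt2\,S\,|\cos2\pi\tau\nu|$. Let $\sigma$ reflect each interval $[k/2\tau,(k+1)/2\tau]$ about its midpoint. By (2), $W(\nu,\sigma\nu)=0$. Put $\tilde g^2=(g^2+g^2\circ\sigma)/2$.

**Theorem 2.** *In this setting, $\mathcal W_{\alpha/2}(g)\le V^*\le\mathcal W_{\alpha/2}(\tilde g)$. In particular:*

1. *If $\alpha\le2$, then $V^*=v$ for every spectrum.*
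2. *For unit white noise, $V^*=\mathcal W_{\alpha/2}(g)$ at every rate. For $\alpha\ge\pi$ this equals $4\alpha/\pi^2=\frac12\mathcal W_\alpha(g)$.*
3. *If $\int S=1$ and $\alpha>\pi\max S$, then $V^*\to4\alpha/\pi^2$ as $\tau\to\infty$.*

Item 2 shows that the constant $1/2$ in Theorem 1 is sharp. At lag one, item 1 can be seen in the time domain, where the cross terms telescope:
$$\sum_{k=1}^{K}\big(x_k+(-1)^kx_{-k}\big)\big(x_{k+1}+(-1)^kx_{1-k}\big)=\sum_{1\le|k|\le K}x_kx_{k+1}-x_0x_1+(-1)^Kx_{-K}x_{K+1}.$$

### E. AR(1) Gaussian case

For the AR(1) process with unit variance and parameter $a$, we have $\max S=(1+|a|)/(1-|a|)$. The table lists asymptotic variances at $\alpha=10$. The last column follows from (3) and Theorems 1 and 2. The other columns use the formulas of [1].

| $a$ | lag | $c_N$ | $c_M$ | Gaussian matrix | Subsampling without replacement | $V^*$ |
|---|---|---|---|---|---|---|
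| 0 | $0$ | 2 | 20 | 22 | 20 | 20 |
| 0 | $\ge1$ | 1 | 10 | 11 | 10 | 4.05 |
| 0.4 | $0$ | 2.76 | 27.62 | 22.76 | 20.76 | 20 |
| 0.4 | $\to\infty$ | 1.38 | 13.81 | 11.38 | 10.38 | 4.05 |
| 0.7 | $0$ | 5.84 | 58.43 | 25.84 | 23.84 | 20 |

Thus the poor behavior for white noise at nonzero lags is a property of the matrices studied in [1]. A suitable matrix divides the variance of $c_M$ by $\pi^2/4$.

## III. The optimum for many lags

With several lags, the kernel (2) can favor complicated patterns of aliasing. Each frequency band occupies a subspace of the space of measurements, and the projections onto these subspaces need not commute. The search for the best arrangement contains the search for the best quantum strategy in a nonlocal game.

An *instance* consists of the rational coefficients of a finite moving average $x=y$ of unit white noise, a finite set of lags, and a rational threshold $t>0$.

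**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that no algorithm solves either of the following problems.*

1. *Any rational $\alpha>1$ is fixed in advance. Given an instance with $\delta^*<t$ or $\delta^*>(1+\varepsilon)t$, decide which holds.*
2. *Given an instance and a rational $\alpha>1$ with $V^*<t$ or $V^*>(1+\varepsilon)t$, decide which holds.*

Since $v$ is computable, item 1 implies that at each fixed rational rate no algorithm computes $V^*$ to arbitrary precision. Item 2 is the counterpart of Theorem 1, which gives a computable approximation within any factor larger than two.

By (1), the optimum is approached by compressing consecutive blocks of a fixed length independently. The length required cannot be bounded effectively.

**Corollary.** *Fix a rational $\alpha>1$. No computable function $N_0$ of the signal and the lags satisfies $\min_{N\le N_0}\delta_N^*\le(1+\varepsilon)\delta^*$ for all inputs.*

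## IV. Concluding remarks

The best compressed correlation estimator is known within a factor two in general, and exactly in several cases of practical interest. Theorem 3 shows that no computable exact solution covers all cases.

The constant $\varepsilon$ that we obtain is very small, and the best computable approximation factor is unknown. The hard instances use sharply peaked spectra and large, irregular sets of lags. We do not know whether the optimum is computable for white noise, or for the lags $0,\dots,L$. We have not treated one-bit quantization.

## V. Proofs

A prime on a function of frequency denotes its value at $\nu'$. Let $e_\nu=(e^{2\pi ik\nu})_{0\le k<N}$ and $f_j=N^{-1/2}e_{j/N}$. Let $F_N$ be the Fejér kernel, of mass one. For an $N\times N$ matrix $B$ and a bounded function $b$, put
$$\hat B(\nu,\nu')=e_\nu^*Be_{\nu'},\qquad \mathsf T(b)=\int b(\nu)\,e_\nu e_\nu^*\,d\nu .$$
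For Hermitian $A$,
$$\iint b_1b_2'\,|\hat A|^2=\operatorname{tr}\big(\mathsf T(b_1)A\,\mathsf T(b_2)A\big). \tag{4}$$

### A. Statistics and existence of the limit

For a real symmetric $B$, the form $\mathbf x^\top B\mathbf y_\tau$ has mean $\operatorname{tr}(\mathsf T(\chi_\tau)B)$. By Isserlis' formula its variance is $\iint(S_xS_y'+\chi_\tau\chi_\tau')|\hat B|^2$. The function $|\hat B|^2$ is real and symmetric, so the average of these variances is $\iint W|\hat B|^2$. The bound $|S_{xy}|^2\le S_xS_y$ gives $W\ge0$. Taking $B=I$ gives $v=\int g^2$.

Since $\mathrm E[C_N\mid x,y]=c_N$, we have $\delta_N(\Phi)=N\operatorname{avg}\mathrm E(C_N-c_N)^2$. Define
$$K=N^{-1}\mathrm E|\hat A|^2,\qquad L=N^{-1}\mathrm E|\hat A-\hat I|^2=K-F_N(\nu-\nu'),$$
$$R=N^{-1}\operatorname{avg}\mathrm E\big[\operatorname{tr}\big(\mathsf T(\chi_\tau)(A-I)\big)\big]^2 .$$
All three are nonnegative. Conditioning on $A$ gives
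$$\delta_N(\Phi)=\iint WL+R,\qquad N\operatorname{avg}\operatorname{Var}C_N=\iint WK+R. \tag{5}$$

Now compress two consecutive blocks with independent admissible matrices. The rank constraint is respected. Given the signals, the two errors are independent and centered, so their second moments add. Hence $N\delta_N^*$ is subadditive. It is finite for $N\ge\alpha$, and Fekete's lemma gives (1).

### B. The rank bound

For $\lambda,\mu\ge0$, let
$$\phi_\mu(\lambda)=\inf_{0<p\le1}\big(\lambda^2/p+\mu^2p\big)=2\mu\lambda+(\lambda-\mu)_+^2 .$$
For every feasible $p$ we have $\int g^2/p\ge\int\phi_\mu(g)-\mu^2/\beta$. Equality holds for the $p$ and $\mu$ of Section II-C, with $p=\mathbf 1_{g>0}$ when $\mu=0$. This proves the description given there, and shows that at the water level
$$\mathcal W_\beta(g)=\int\phi_\mu(g)-\mu^2/\beta. \tag{6}$$

Extend vectors and matrices by zero to $\ell^2(\mathbb Z)$, and let $\mathsf C(b)$ be the filter with frequency response $b$. If $b$ is bounded and piecewise continuous, concentration of $F_N$ gives
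$$\sum_j\|\mathsf C(b)f_j-b(j/N)f_j\|^2=\sum_j\int|b(\nu)-b(j/N)|^2F_N(\nu-j/N)\,d\nu=o(N). \tag{7}$$

**Lemma 1.** *Let $a_l,b_l$, $1\le l\le k$, be bounded and piecewise continuous, and let $G=|\sum_la_lb_l|$. Uniformly over admissible matrices,*
$$\iint\Big|\sum_la_lb_l'\Big|^2K\ge\mathcal W_{\alpha/k}(G)-o(1).$$

*Proof.* The left side is $N^{-1}\mathrm E\|X\|^2$, where $X=\sum_l\mathsf C(a_l)A\,\mathsf C(b_l)$ has rank at most $kN/\alpha$. Let $P$ be the projection onto the range of $X$. Put $p_j=\mathrm E\|Pf_j\|^2$ and $\lambda_j=|\mathrm E\langle f_j,Xf_j\rangle|$. Then $p_j\le1$ and $\sum p_j\le kN/\alpha$. By Cauchy–Schwarz, $\lambda_j^2\le p_j\mathrm E\|Xf_j\|^2$. Therefore
$$\mathrm E\|X\|^2\ge\sum_j\lambda_j^2/p_j\ge\sum_j\phi_\mu(\lambda_j)-\mu^2kN/\alpha .$$
The operator $\mathrm EA$ is the projection onto the window of $N$ samples. So the $\lambda_j$ are bounded and do not depend on $\Phi$, and (7) gives $\sum_j|\lambda_j-G(j/N)|=o(N)$. Divide by $N$ and use (6). ∎

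### C. Construction of the matrices

A *group* consists of finitely many disjoint intervals $I_s\subset(0,1/2)$, nonzero orthogonal projections $\Pi_s$ on a space $\mathbb C^d$, and a number $\kappa>0$ with $\kappa\operatorname{rank}\Pi_s\le|I_s|$. Put $\rho_s=\Pi_s/\operatorname{rank}\Pi_s$ and $\overline W_{st}=\sup_{I_s\times I_t}W$. The *size* of the group is $2\kappa d$, and its *cost* is
$$\frac2\kappa\sum_{s,t}\overline W_{st}\,|I_s|\,|I_t|\operatorname{tr}(\rho_s\rho_t).$$

**Lemma 2.** *Suppose that the intervals of finitely many groups partition $(0,1/2)$ and that the total size is less than $1/\alpha$. Then $V^*$ is at most the total cost.*

*Proof.* Consider one group. Let $k=\lfloor\kappa N\rfloor-1$, and let $n_s=N|I_s|+O(1)$ be the number of frequencies $j/N$ in $I_s$. Since $n_s\ge k\operatorname{rank}\Pi_s$, there are unit vectors $\psi_j\in\mathbb C^d\otimes\mathbb C^k$ with
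$$\sum_{j/N\in I_s}\psi_j\psi_j^*=\frac{n_s}{k}\,\rho_s\otimes I_k .$$
For example, take the normalized columns of $k\operatorname{rank}\Pi_s$ rows of the Fourier matrix of order $n_s$, placed in the range of $\Pi_s\otimes I_k$.

Place different groups in orthogonal spaces, and let $G_{jl}=\psi_j^*\psi_l$. This matrix has unit diagonal and bounded operator norm. Within a group,
$$\sum_{j/N\in I_s,\ l/N\in I_t}|G_{jl}|^2=n_sn_t\operatorname{tr}(\rho_s\rho_t)/k. \tag{8}$$
With independent uniform signs $\epsilon_j$, define
$$A=\sum_{0<j,l<N/2}\epsilon_j\epsilon_l\big(G_{jl}f_jf_l^*+\overline{G_{jl}f_jf_l^*}\big)+A_0 .$$
Here $A_0$ projects onto $f_0$ and, for even $N$, onto $f_{N/2}$. The matrix $A$ is real and positive semidefinite, has mean $I$, and has bounded operator norm. Its rank is at most $N$ times the total size, plus two. For large $N$ it thus comes from an admissible $\Phi$.

Let $\tilde{\mathsf T}(b)=\sum_jb(j/N)f_jf_j^*$. By (7), $\|\mathsf T(b)-\tilde{\mathsf T}(b)\|^2=o(N)$ for continuous $b$. We may therefore replace $\mathsf T$ by $\tilde{\mathsf T}$ in (4), with an error $o(N)$. Since $W(-\nu,-\nu')=W(\nu,\nu')$, this gives
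$$\iint WK=\frac2N\sum_{0<j,l<N/2}W(j/N,l/N)|G_{jl}|^2+o(1).$$
By (8), this is at most the total cost plus $o(1)$.

It remains to bound $R$. The matrix $A-I$ has zero diagonal in the basis $(f_j)$. Hence
$$\operatorname{tr}\big(\mathsf T(\chi_\tau)(A-I)\big)=\operatorname{tr}\big((\mathsf T(\chi_\tau)-\tilde{\mathsf T}(\chi_\tau))(A-I)\big).$$
This is a linear combination of the orthonormal variables $\epsilon_j\epsilon_l$, $j<l$. Since $|G_{jl}|\le1$, its second moment is at most $4\|\mathsf T(\chi_\tau)-\tilde{\mathsf T}(\chi_\tau)\|^2=o(N)$. So $R\to0$, and (5) concludes. ∎

A *simple group of fraction $p$* has one interval $I$, with $d=1$ and $\kappa=p|I|$. Its size is $2p|I|$ and its cost is $2|I|\sup_{I\times I}W/p$.

### D. Proofs of Theorems 1 and 2

*Upper bounds.* Let $p$ be the optimal allocation for $\mathcal W_\beta$. It is even. Replace it by $(1-2\eta)p+\eta\min(1,1/\beta)$ for a small $\eta>0$. The new allocation is bounded below, has integral less than $1/\beta$, and increases the objective by at most a factor $(1-2\eta)^{-1}$. For an interval $I$, let $p_I$ be its mean over $I$. Jensen's inequality gives $|I|/p_I\le\int_I1/p$.

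For Theorem 1, take $\beta=\alpha$ and simple groups of fractions $p_I$ on a fine partition. By uniform continuity of $W$, the total cost is at most $\int g^2/p+o(1)$ as the mesh tends to zero. Apply Lemma 2 and let $\eta\to0$.

For Theorem 2, take $\beta=\alpha/2$ and the allocation for $\tilde g$, which is invariant under $\sigma$. Partition $(0,1/2)$ into pairs of short intervals $I,\sigma I$. Make each pair a group with $d=1$ and $\kappa=p_I|I|$. The total size is $\frac12\int p<1/\alpha$. Since $W(\nu,\sigma\nu)=0$, the cross terms of the cost vanish as the mesh tends to zero. The other terms sum to at most $\int\tilde g^2/p+o(1)$.

*Lower bound in Theorem 1.* Let $s=\sqrt{S_xS_y}$. Let $\mathbf u(\nu)$ and $\mathbf w(\nu)$ be the real and imaginary parts of the vector $|\mathcal T|^{-1/2}(\chi_\tau(\nu))_{\tau}$. Then $|\mathbf u|^2+|\mathbf w|^2\le s^2$ and
$$W\ge ss'-\mathbf w\cdot\mathbf w'+\mathbf u\cdot\mathbf u' .$$
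For real $b$, (4) gives $\iint bb'|\hat A|^2=\|A^{1/2}\mathsf T(b)A^{1/2}\|^2$. Hence $\iint\mathbf u\cdot\mathbf u'\,K\ge0$. Next,
$$ss'-\mathbf w\cdot\mathbf w'\ge\sqrt{s^2-|\mathbf w|^2}\,\sqrt{s'^2-|\mathbf w'|^2}\ge\tfrac12gg',$$
because $g^2=s^2-|\mathbf w|^2+|\mathbf u|^2\le2(s^2-|\mathbf w|^2)$. Therefore $\iint WK\ge\frac12\iint gg'K$. Now use (5) and Lemma 1 with $k=1$ and $a_1=b_1=\sqrt g$.

If $\chi_\tau=\lambda_\tau s$ with real constants $\lambda_\tau$, then $W\ge(1+\operatorname{avg}\lambda_\tau^2)ss'=gg'$. The factor $1/2$ is then not needed.

*Lower bound in Theorem 2.* By (2),
$$W=\Big|\sqrt{SS'/2}\,\big(e^{-2\pi i\tau\nu}+e^{2\pi i\tau\nu'}\big)\Big|^2 .$$
Lemma 1 applies with $k=2$ and $G=g$.

*Items 1–3.* For $\alpha\le2$ both bounds equal $\int g^2=\int\tilde g^2=v$. For white noise, $\tilde g=g$, $\max g=\sqrt2$ and $\int g=2\sqrt2/\pi$, so (3) gives item 2. In item 3, both $g$ and $\tilde g$ are at most $\sqrt2\max S$. As $\tau\to\infty$, $\tilde g-g\to0$ uniformly and $\int g\to2\sqrt2/\pi$. So (3) applies to both bounds for large $\tau$. ∎

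### E. From games to a matrix inequality

We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$, due to Natarajan and Zhang [13, Theorem 58]. For the commutation property, see also [14, Theorem 3.2 and its proof]. We take the game before its questions are made uniform, and $\mathcal E$ denotes the support of its question distribution.

**Theorem A.** *There are an integer $n\ge2$ and an algorithm that maps a Turing machine to a finite set of answers, a set $\mathcal E\subset\{1,\dots,n\}^2$, and sets $\mathcal R_e$, $e\in\mathcal E$, of winning pairs of answers, with the following properties.*

- *If the machine halts, there are orthogonal projections $P^i_a,Q^j_b$ on some $\mathbb C^d$ with $\sum_aP^i_a=\sum_bQ^j_b=I$. For $e=(i,j)\in\mathcal E$, the projections $P^i_a$ and $Q^j_b$ commute, and their product is zero unless $(a,b)\in\mathcal R_e$.*
- *If it does not halt, every finite-dimensional quantum strategy wins with probability at most $1/2$ on some $e\in\mathcal E$.*

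We use the second property as follows. Let $Z$ be Hermitian with $\|Z\|=1$, and let $P^i_a,Q^j_b\succeq0$ satisfy $\sum_aP^i_a\preceq I$ and $\sum_bQ^j_b\preceq I$. Then
$$\sum_{(a,b)\in\mathcal R_e}\operatorname{tr}(P^i_aZQ^j_bZ)\le\tfrac12\quad\text{for some }e=(i,j)\in\mathcal E. \tag{9}$$
Indeed, take $\operatorname{vec}Z$ as the shared state, transpose the second family, and complete the measurements arbitrarily.

We first turn the game into tests of equality. This step and its analysis follow the oracularization of [12], [14]. There are $m=n^2+2n\ge8$ *contexts*, each with its own *labels*:

- each question $i$ of the first player is a context, with labels $(1,i,a)$;
- each question $j$ of the second player is a context, with labels $(2,j,b)$;
- each $e\in\{1,\dots,n\}^2$ is a context, with labels $(e,a,b)$ for $(a,b)\in\mathcal R_e$ if $e\in\mathcal E$, and with a single label otherwise.

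For each pair $\{k,l\}$ of distinct contexts, divide their labels into *classes*. If the pair consists of $e=(i,j)\in\mathcal E$ and question $i$ of the first player, classify by $a$. If it consists of $e$ and question $j$ of the second player, classify by $b$. For every other pair, use a single class.

Define a random vector $z$, indexed by the labels. Choose a pair $\{k,l\}$ uniformly. Draw independent uniform signs, one for each class of this pair and one for each other context. For a label $s$ of $k$ or $l$, let $z_s$ be the imaginary unit times the sign of its class. For any other label, let $z_s$ be the sign of its context. Put
$$q_0=1+\frac{m-6}{m^2},\qquad\gamma=10^{-8}m^{-5}.$$

**Lemma 3.** *(a) If the machine halts, there are orthogonal projections $\Pi_s$ on some $\mathbb C^d$ with $\sum_s\Pi_s=mI$ and*
$$\sum_{s,t}\big(1+\operatorname{Re}\mathrm E z_sz_t\big)\operatorname{tr}(\Pi_s\Pi_t)=q_0m^2d .$$
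*(b) Suppose that it does not halt. Let $G_s\succeq0$ be matrices of any common size, and put $X=\sum_s(G_s+\overline{G_s})$ and $X_z=\sum_s(z_sG_s+\overline{z_sG_s})$. Then*
$$\|X\|^2+\operatorname{Re}\mathrm E\operatorname{tr}X_z^2\ge(q_0+\gamma)\|X\|^2 .$$

*Proof.* A subscript that is a context or a class denotes the sum over its labels.

(a) Assign $P^i_a$, $Q^j_b$ and $P^i_aQ^j_b$ to the three kinds of labels, and $I$ to the label of each $e\notin\mathcal E$. Every context sums to $I$. For a given pair, the matrices $\Pi_C$ of its classes are mutually orthogonal and sum to $2I$. Averaging over the signs gives $\mathrm E\operatorname{tr}(\sum z_s\Pi_s)^2=(m-2)d-4d$, which proves (a).

(b) Let $H_s=G_s+\overline{G_s}$ and $H_*=X/m$. Let $J_{kl}\ge0$ be the sum of $\operatorname{tr}(H_sH_t)$ over ordered pairs of labels in different classes of $\{k,l\}$. Given this pair, the mean of $\operatorname{tr}X_z^2$ is
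$$\sum_{k'\ne k,l}\|H_{k'}\|^2-\sum_C\|G_C-\overline{G_C}\|^2 .$$
Since $\operatorname{tr}(G_C\overline{G_C})\ge0$, the last sum is at most
$$\sum_C\|H_C\|^2=\|H_k+H_l\|^2-J_{kl}\le2\|H_k\|^2+2\|H_l\|^2-J_{kl}.$$
Each context lies in the chosen pair with probability $2/m$. Hence
$$\mathrm E\operatorname{tr}X_z^2\ge\Big(1-\frac6m\Big)\sum_k\|H_k\|^2+\binom m2^{-1}\sum_{\{k,l\}}J_{kl}\ge(q_0-1)\|X\|^2+\frac{\Delta}{m^2},$$
where
$$\Delta=\sum_k\|H_k-H_*\|^2+\sum_{\{k,l\}}J_{kl}.$$
It suffices to show that $\Delta\ge\theta^2\|H_*\|^2/m$, with $\theta=10^{-4}$.

Suppose not. Let $Z=H_*+\sum_k|H_k-H_*|$, and rescale so that $\|Z\|=1$. We have $0\preceq H_k\preceq Z$ for every $k$, and $\|H_*\|\le1$. Also $\sum_k\|H_k-H_*\|\le\sqrt{m\Delta}\le\theta$, so $\|Z-H_k\|\le2\theta$. It follows that
$$\operatorname{tr}(H_kH_l)\ge1-4\theta\ \text{ for all }k,l,\qquad J_{kl}\le\theta\ \text{ for }k\ne l. \tag{10}$$
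On the range of $Z$, put $O_s=Z^{-1/2}H_sZ^{-1/2}$. These matrices sum to at most $I$ in each context, and $\operatorname{tr}(O_sZO_tZ)=\operatorname{tr}(H_sH_t)$. We show that the strategy $P^i_a=O_{(1,i,a)}$, $Q^j_b=O_{(2,j,b)}$ violates (9).

Fix $e=(i,j)\in\mathcal E$ and drop the superscripts. Put $U_a=\sum_bO_{(e,a,b)}$ and $V_b=\sum_aO_{(e,a,b)}$. Let $(B,B')$ be any of the pairs of families $(P,U)$, $(U,U)$, $(V,Q)$, $(V,V)$. By (10), $\sum_a\operatorname{tr}(B_aZB'_aZ)\ge1-5\theta$. Since $B_a^{1/2}\succeq B_a$, and likewise for $B'_a$, expanding the square gives
$$\sum_a\|B_a^{1/2}Z-ZB_a'^{1/2}\|^2\le2-2\sum_a\operatorname{tr}(B_aZB'_aZ)\le10\theta .$$
In the norm that sums squares over the answers, $(P_a^{1/2}Z)_a$ is thus within $2\sqrt{10\theta}$ of $(U_a^{1/2}Z)_a$. Likewise $(ZQ_b^{1/2})_b$ is within $2\sqrt{10\theta}$ of $(ZV_b^{1/2})_b$. Since $\sum Q_b\preceq I$ and $\sum U_a\preceq I$, the families
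$$(P_a^{1/2}ZQ_b^{1/2})_{(a,b)\in\mathcal R_e}\quad\text{and}\quad(U_a^{1/2}ZV_b^{1/2})_{(a,b)\in\mathcal R_e}$$
are within $4\sqrt{10\theta}$ of each other.

The squared norm of the second family is $\|H_e\|^2$ minus a sum of terms $\operatorname{tr}(H_{(e,a,b')}H_{(e,a',b)})$ with $(a,b)\notin\mathcal R_e$. In each term $b'\ne b$, because $(a,b')\in\mathcal R_e$. No ordered pair of labels occurs twice. So this squared norm is at least $1-5\theta$, by (10).

The squared norm of the first family is the sum in (9). It is at least $(\sqrt{1-5\theta}-4\sqrt{10\theta})^2>1/2$, for every $e\in\mathcal E$. This contradiction proves (b). ∎

### F. Proof of Theorem 3

Let $\eta>0$ be a small rational constant, to be chosen in terms of $\gamma$. All constants in $O(\cdot)$ below are absolute. From a Turing machine we construct a finite list of instances.

*The lags.* The law of $z$ has rational probabilities. Write it as the uniform law on a list $z^{(1)},\dots,z^{(n_0)}$, with repetitions and with $n_0\ge1/\eta$.

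Give the labels distinct primes $\mathfrak p_s>4\pi/\eta$. For item 1, require also that $1/\mathfrak p_s<(1-1/\alpha)/4$. By the Chinese remainder theorem, there are distinct positive integers $\tau_1,\dots,\tau_{n_0}$ with
$$|e^{2\pi i\tau_u/\mathfrak p_s}-z_s^{(u)}|\le\eta/2\quad\text{for all }u,s .$$
Let $\mathcal T=\{0,\tau_1,\dots,\tau_{n_0}\}$. Choose disjoint closed intervals $I_s$ centered at $1/\mathfrak p_s$, of a common rational length $\ell$, so short that $|e^{2\pi i\tau_u\nu}-z_s^{(u)}|\le\eta$ on $I_s$.

Put $z(\nu)=z_s$ on $I_s$ and $z(\nu)=\overline{z_s}$ on $-I_s$. Let $h_0(\nu,\nu')=1+\operatorname{Re}\mathrm E\,z(\nu)z(\nu')$, which lies in $[0,2]$. The function $h$ of (2) then satisfies
$$|h(\nu+\nu')-h_0(\nu,\nu')|\le4\eta\ \text{ on these bands},\qquad h\ge2/|\mathcal T|\ \text{ everywhere}. \tag{11}$$
The second bound comes from the lag zero.

*The rate.* Put $r=2\eta\ell$. For item 1, take $\ell$ so small that $r<1/\alpha$ and that the bands avoid the arc of length $1/\alpha$ centered at $1/2$. Let $D$ be the closed arc of length $1/\alpha-r$ with the same center. For item 2, put $\alpha=1/r$ and $D=\emptyset$. In both cases $|D|+r=1/\alpha$. The signal will be so strong on $D$ that only a fraction $r$ of the dimensions is in effect left for the other bands.

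*The spectra.* Let $n_1$ be an integer at least $1/\eta$ times the number of labels. We build one instance for each probability vector $(\omega_s)$ whose entries are multiples of $1/n_1$.

Let $\mathcal B$ be the union of the bands $\pm I_s$ with $\omega_s>0$. Define $S_0=\eta\omega_s$ on $\pm I_s$, $S_0=|\mathcal T|$ on $D$, and $S_0=0$ elsewhere. Then
$$\int_{\mathcal B}S_0=r,\qquad\int_{\mathcal B}S_0^2\le\eta r .$$
Add linear ramps just outside $\mathcal B\cup D$, on a symmetric union $\Omega$ of intervals with $|\Omega|\le\eta r/4$. This gives a continuous even function $S_1\ge S_0$.

Let $\zeta=\min(\eta r,\eta^2/n_1)$. Approximate $\sqrt{S_1+\zeta/2}$ uniformly by an even trigonometric polynomial with rational coefficients, and let $S$ be its square. Rounded Fejér means do this effectively, and we can ensure that
$$S_1\le S\le S_1+\zeta .$$
This $S$ is the spectrum of a moving average with rational coefficients.

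*The machine halts.* Take the projections of Lemma 3(a). The numbers $\operatorname{rank}\Pi_s/(md)$ sum to one. Multiply them by $1+\eta$ and round down to multiples of $1/n_1$. The sum is still at least one. So some vector in our list satisfies
$$\omega_s\le(1+\eta)\operatorname{rank}\Pi_s/(md)\quad\text{for all }s .$$
For this instance, apply Lemma 2 with three kinds of groups.

First, the intervals $I_s$ with $\omega_s>0$ form one group, with the projections $\Pi_s$ and with $2\kappa d=(1-\eta)r$. This is allowed because $\kappa d\le\ell$. On $I_s$ we have $S\le(1+\eta)\eta\omega_s$. By (11) and Lemma 3(a), the cost is at most
$$\frac2\kappa\,(1+\eta)^4\,\frac{r^2}{4m^2d^2}\,(q_0+4\eta)m^2d=(q_0+O(\eta))\,r .$$

Second, cover the positive frequencies of $D\cup\Omega$ by short simple groups of fraction one. Their size is $|D|+|\Omega|$. Their cost tends to $\int_{D\cup\Omega}g^2$ as they are refined.

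Third, cover the remaining positive frequencies by simple groups of fraction $\eta r/4$. There $S\le\zeta$, so their cost is at most $8\zeta^2/(\eta r)\le8\eta r$.

The total size is at most $|D|+(1-\eta/2)r<1/\alpha$. Hence
$$V^*\le(q_0+O(\eta))r+\int_{D\cup\Omega}g^2 .$$
The integral is at most $v$, and it is $O(\eta r)$ when $D=\emptyset$. Thus
$$\delta^*\le(q_0+O(\eta))r\ \text{ in item 1},\qquad V^*\le(q_0+O(\eta))r\ \text{ in item 2}. \tag{12}$$

*The machine does not halt.* Take any instance of the list and any admissible matrix. Let $g_0$ equal $S_0$ on $\mathcal B$, one on $D$, and zero elsewhere. Put $q=q_0+\gamma-4\eta$, which lies in $[0,2]$, and
$$Y=\mathbf 1_{\mathcal B\times\mathcal B}\,S_0S_0'\,(h_0-q_0-\gamma).$$
We claim that
$$W\ge q\,g_0g_0'+Y. \tag{13}$$
On $\mathcal B\times\mathcal B$ this follows from $S\ge S_0$ and the first bound in (11). If one frequency is in $D$ and the other in $\mathcal B\cup D$, the second bound in (11) gives $W\ge2g_0g_0'$. Elsewhere the right side of (13) is zero.

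For each realization of $A$, put $G_s=A^{1/2}\mathsf T(S_0\mathbf 1_{I_s})A^{1/2}\succeq0$. Since $A$ is real, the band $-I_s$ gives the matrix $\overline{G_s}$. By (4) and Lemma 3(b),
$$\iint Y|\hat A|^2=\|X\|^2+\operatorname{Re}\mathrm E_z\operatorname{tr}X_z^2-(q_0+\gamma)\|X\|^2\ge0 .$$
Hence $\iint YK\ge0$.

The allocation $p=g_0$ has integral $1/\alpha$, so it is optimal for $g_0$, with water level one. Thus $\mathcal W_\alpha(g_0)=|D|+r$, and Lemma 1 gives
$$\iint g_0g_0'K\ge|D|+r-o(1).$$
We have $|Y|\le2S_0S_0'\mathbf 1_{\mathcal B\times\mathcal B}$, and $F_N$ has mass one. By Cauchy–Schwarz,
$$\iint g_0g_0'F_N(\nu-\nu')\le|D|+\eta r,\qquad\iint YF_N(\nu-\nu')\le2\eta r .$$
Now multiply (13) by $L=K-F_N(\nu-\nu')\ge0$, integrate, and use (5). We obtain $\delta_N(\Phi)\ge q(1-\eta)r-2\eta r-o(1)$, uniformly in $\Phi$. Therefore
$$V^*\ge\delta^*\ge(q_0+\gamma-O(\eta))\,r. \tag{14}$$

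*Conclusion.* Choose $\eta$ so that the error terms $O(\eta)$ in (12) and (14) are less than $\gamma/3$. Put $t=(q_0+\gamma/3)r$ and $\varepsilon=\gamma/7$. If the machine halts, at least one instance of the list has value below $t$. If it does not halt, every instance has value above $(1+\varepsilon)t$.

Suppose that an algorithm solved either problem, and run it in parallel on the whole list. Stop when one run answers "below" or when all runs answer "above". This procedure always stops, and it decides the halting problem. ∎

Only the uniformity of $\varepsilon$ uses the constant number of questions. With the original theorem of [12], $n$ and hence $\gamma$ depend computably on the machine. The same proof then shows that $V^*$ cannot be computed to arbitrary precision.

### G. Proof of the Corollary

For a fixed matrix $A$, the loss $N^{-1}\operatorname{avg}\mathrm E(\mathbf x^\top(A-I)\mathbf y_\tau)^2$ is a quadratic polynomial in $A$ with rational coefficients. The mean of an integrable random vector lies in the convex hull of its values. By Carathéodory's theorem, laws with at most $N^2+2$ atoms therefore achieve every possible value of $\delta_N(\Phi)$. For rational $t'$, the statement $\delta_N^*<t'$ is thus a sentence in the first-order theory of the reals, and it is decidable by Tarski's theorem.

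If a computable $N_0$ existed, testing whether $\min_{N\le N_0}\delta_N^*<(1+\varepsilon)t$ would solve the first problem of Theorem 3. ∎

## References

[1] A. G. Zebadua, P.-O. Amblard, E. Moisan and O. J. J. Michel, "Compressed and quantized correlation estimators," arXiv:1511.06639.

[2] P. Li, T. J. Hastie and K. W. Church, "Very sparse random projections," *Proc. KDD*, 2006.

[3] Z. Huang and S. Becker, "Spectral estimation from simulations via sketching," arXiv:2007.11026.

[4] N. Ryder, Z. Karnin and E. Liberty, "Asymmetric random projections," arXiv:1906.09489.

[5] D. Romero, R. López-Valcarce and G. Leus, "Compression limits for random vectors with linearly parameterized second-order statistics," arXiv:1311.0737.

[6] E. N. Epperly and R. J. Webber, "Sharp analysis of sketched least squares and randomized low-rank approximation," arXiv:2605.19096.

[7] F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson and A. Steger, "Optimal Kronecker-sum approximation of real time recurrent learning," *Proc. ICML*, 2019.

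[8] L. P. Barnes, S. Cameron and B. Howard, "On unbiased low-rank approximation with minimum distortion," arXiv:2505.09647.

[9] K. Liu, "Unbiased low-rank approximation for repeated matrix–vector multiplication: stability and optimal sampling," arXiv:2611.00787.

[10] S. Winograd, "A new algorithm for inner product," *IEEE Trans. Computers*, 1968.

[11] W. A. Blankinship, "Note on computing autocorrelations," *IEEE Trans. Acoustics, Speech, and Signal Processing*, 1974.

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\*=RE," arXiv:2001.04383.

[13] A. Natarajan and T. Zhang, "Quantum free games," arXiv:2302.04322.

[14] K. Mastel and W. Slofstra, "Two prover perfect zero knowledge for MIP\*," arXiv:2404.00926.

[15] J. Sikora and A. Varvitsiotis, "Linear conic formulations for two-party correlations and values of nonlocal games," *Mathematical Programming*, 2017.

[16] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.
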